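# BATON – Blame-Adjusted Takeover, Online: Horizon-Free Certified Training and Deployment in Model-Free RL

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns on a safety-critical system needs a bound on its probability of failure in every episode. Without a model, such bounds have been obtained by keeping the task policy close to a safe base policy, and they grow exponentially with the episode length. Shields, which hand control to the base policy when needed, avoid this growth, but verifying a shield normally takes a model. In this work, we show that verification can be skipped, and we determine exactly what this costs. Our algorithm, BATON, receives $N$ unverified shields and any sequence of task policies. For a tolerance $\theta\ge\epsilon$, it certifies every episode at level $\theta\epsilon_{\rm base}+\epsilon\ln(1/\theta)$. Up to a vanishing term, its return is within $\theta$ of the return guaranteed by the best candidate that is in fact sound at level $\epsilon$. At level $\epsilon(1+\ln(1/\epsilon))$, only the vanishing term remains. The number of episodes is nearly linear in $\ln N$ and is independent of the horizon, the state and action spaces, and the dynamics. We prove that this trade-off is optimal, constants included, among methods that use $o(N)$ episodes. We also prove that exponential dependence on the horizon is unavoidable if shields may give control back.

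## 1 Introduction

In safety-critical Reinforcement Learning (RL), the policies tried during training matter as much as the policy finally deployed. One usually has a trusted but slow base policy, and an algorithm such as PPO [Schulman et al., 2017] that proposes better but untrusted task policies. The aim is to benefit from these proposals while bounding the probability that any given episode violates a safety property. This is hardest when the dynamics are unknown and episodes are long.

One line of work treats the problem as a constrained Markov Decision Process (MDP). Safety in every episode is achievable for tabular MDPs [Liu et al., 2021; Yu et al., 2024] and linear MDPs [Kitamura et al., 2025]. The guarantees rely on that structure, and are polynomial in the horizon and in the number of states or features.

A second line assumes nothing about the dynamics. SPoRt [Cloete et al., 2025], our starting point, bounds the violation probability of the base policy by $\epsilon_{\rm base}$ using the scenario approach [Campi and Garatti, 2018]. A task policy whose ratio to the base policy is at most $\alpha$ then inherits the bound $\epsilon_{\rm base}\alpha^T$ over $T$ steps. Its authors identify this exponential growth as their main obstacle. Conformal policy control [Prinster et al., 2026] calibrates a likelihood-ratio threshold from data. Any ratio constraint, however, excludes behavior that the base policy almost never produces, even when that behavior is harmless.

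Shields [Alshiekh et al., 2018; Bastani, 2021; Heck et al., 2026] and Simplex architectures [Sha, 2001] instead let the task policy act freely until an intervention is needed. Recent work builds them from uncertain or learned models [Brorholt et al., 2026; Goodall and Belardinelli, 2026; Hamel-De le Court et al., 2026; Wendl et al., 2026], or from a safety critic assumed to be approximately valid [Wagener et al., 2021]. Candidate shields are easy to produce, from simulators or neural barrier functions for example. The difficulty is knowing which ones are right. An episode reveals whether the base policy recovered from the moment it took over, but not whether it would have recovered from another moment. Testing $N$ candidates separately takes order $N$ episodes. Treating the handover time as a bandit arm [Auer et al., 2002; Sun et al., 2016] gives bounds polynomial in $T$.

In this work, we remove the dependence on $T$ and reduce the dependence on $N$ to a logarithm. Our contributions are:

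1. A randomized vote among unverified shields, with two scores that evaluate all of them from a single episode (Sections 3 and 4).
2. BATON, which certifies every training episode and competes with the best sound shield, with no dependence on the horizon (Section 5).
3. A matching lower bound, which gives the exact trade-off between safety and performance, and an exponential lower bound for shields that give control back (Section 6).
4. Guarantees for deployment, for arbitrary finite model classes, and for shield classes of finite VC dimension (Section 7).

Several ingredients are borrowed. We use randomized weighted voting [Littlestone and Warmuth, 1994], importance-weighted exponential updates [Auer et al., 2002], and smoothing over a continuous action [Krishnamurthy et al., 2019]. Mixing with a safe policy is standard in the constrained MDP literature above. The one-step problem is related to apple tasting [Helmbold et al., 2000] and selective classification [Gangrade et al., 2021]. The function $\epsilon(1+\ln(1/\epsilon))$ appears in the prophet inequality of Hill and Kertz [1983], and our lower bound uses the same kind of extremal martingale. To our knowledge, the horizon-free guarantee and the exact trade-off are new. All proofs are in the appendices.

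## 2 Models, Tasks and Shields

We consider an unknown episodic MDP with horizon $T$ and arbitrary measurable state and action spaces. The property $\varphi$ is any measurable property of trajectories, such as a time-bounded temporal logic formula. After an episode we observe $Y\in\{0,1\}$, which equals $1$ if $\varphi$ was violated, and a task return $R\in[0,1]$.

We are given a base policy $\pi_{\rm base}$ with violation probability at most $\epsilon_{\rm base}$. If this bound was obtained from data, its confidence parameter is added to ours. Policies may be deterministic or history-dependent, and we impose no ratio constraint.

### 2.1 Shields as Stopping Times

Fix a task policy $\pi$, and let $\mathcal F_t$ be generated by its history $(s_0,a_0,\dots,s_t)$. To *hand over at time $t$* is to use $\pi_{\rm base}$ from $s_t$ until the episode ends. Thus $t=T$ means no handover. The return may depend on the handover time as well as on the trajectory.

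Let $V_t$ and $J_t$ be the conditional means of $Y$ and $R$ given $\mathcal F_t$, if we hand over at $t$. Both are unknown. A *shield* is a stopping time $\sigma\in\{0,\dots,T\}$. Its violation probability is $\mathbb E V_\sigma$ and its expected return is $\mathbb EJ_\sigma$.

**Definition 1.** A shield $\sigma$ is *$\epsilon$-sound* for $\pi$ if $\mathbb EV_{\sigma'}\le\epsilon$ for every stopping time $\sigma'\le\sigma$. Its *guaranteed return* is
$$g^\pi(\sigma)=\inf_{\sigma'\ge\sigma}\mathbb EJ_{\sigma'},$$
where the infimum is over stopping times.

The usual safety guarantees imply soundness:

- A shield that keeps the violation probability at most $\epsilon$ for every task policy is $\epsilon$-sound. Indeed, following $\pi$ until $\sigma'$ and then imitating $\pi_{\rm base}$ is itself a task policy.
- A barrier certificate [Prajna et al., 2007] that dominates $V_t$ up to time $\sigma$, is a supermartingale up to $\sigma$, and has initial mean at most $\epsilon$ gives soundness by optional stopping.
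- If $\pi\le\alpha\pi_{\rm base}$, every handover rule has trajectory density ratio at most $\alpha^T$. So the shield $\sigma\equiv T$ is $\epsilon_{\rm base}\alpha^T$-sound, which is the SPoRt bound.

The guaranteed return equals the actual return $\mathbb EJ_\sigma$ whenever $J$ is a submartingale. This holds if $\pi$ has nonnegative expected advantage over $\pi_{\rm base}$ at every history, as after a policy improvement step. It also holds for every $\pi$ if $R$ is the nonnegative reward collected before handover, or the indicator that no handover occurred.

### 2.2 The Trade-Off Curve

The user chooses $\epsilon\in(0,1)$ with $\epsilon\ge\epsilon_{\rm base}$, and a tolerance $\theta\in[0,1)$ for lost return. Write $\bar\theta=\max(\theta,\epsilon)$ and define
$$\Psi=\theta\epsilon_{\rm base}+\int_\theta^1\min\Big(1,\frac\epsilon u\Big)du=\theta\epsilon_{\rm base}+(\bar\theta-\theta)+\epsilon\ln\frac1{\bar\theta}.\tag{1}$$
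This will be our prior bound on property violation. It equals $\theta\epsilon_{\rm base}+\epsilon\ln(1/\theta)$ for $\theta\ge\epsilon$, and $\epsilon(1+\ln(1/\epsilon))$ for $\theta=0$. We write $\gamma=\Psi-\epsilon_{\rm base}$, which is positive.

## 3 Property Violation under a Weighted Vote

Give shields $\sigma_1,\dots,\sigma_N$ positive weights $w_i$ that sum to one. The weight in favor of continuing at time $t$ is
$$m_t=\sum_iw_i\mathbf 1[\sigma_i>t],\qquad m_{-1}=1,\quad m_T=0 .$$
For a quorum $u\in(0,1]$, let $\kappa(u)=\min\{t:m_t<u\}$, and put $\kappa(u)=T$ for $u\le0$. Each $\kappa(u)$ is a stopping time. For $u>0$, we have $\kappa(u)=t$ exactly when $m_t<u\le m_{t-1}$.

A *trial* is an episode in which we draw $U$ uniformly from $(0,1]$ and hand over at time
$$\nu=\begin{cases}0&\text{if }U\le\theta,\\ \kappa(U)&\text{if }U>\theta.\end{cases}$$

If the trial fails, we blame the shields that had not asked for an earlier handover:
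$$b_i=\begin{cases}Y&\text{if }U\le\bar\theta,\\ Y\,\mathbf 1[\sigma_i\ge\nu]/m_{\nu-1}&\text{if }U>\bar\theta.\end{cases}\tag{2}$$

**Lemma 1.** *In every trial, $\langle w,b\rangle=Y$ and $0\le b_i\le Y/\bar\theta$. If $\sigma_i$ is $\epsilon$-sound, then $\mathbb Eb_i\le\Psi$.*

Blame does not estimate the violation probability of any shield, and it does not need to. Whenever trials fail with probability above $\Psi$, every sound shield receives less expected blame than the weighted average. One failure is evidence against many shields at once, wherever in the episode they would have intervened.

## 4 Task Return under a Weighted Vote

Blame alone would favor shields that intervene immediately, so we also charge for lost return. Let
$$I_i=(m_{\sigma_i},\,m_{\sigma_i-1}]$$
be the set of quorums at which the vote stops exactly at $\sigma_i$. Its length $|I_i|$ is at least $w_i$. For a window width $h>0$, define
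$$\ell_i=(1-R)\,\mathbf 1[U>\theta]\;\frac{\big|I_i\cap[U,U+h]\big|}{h\,|I_i|}.\tag{3}$$

This score is observable. When $U>\theta$ and $\sigma_i>\nu$, the interval $I_i$ lies below $U$, so $\ell_i=0$. When $\sigma_i\le\nu$, the interval is known at time $\nu$.

**Lemma 2.** *In every trial, $\sum_iw_i\ell_i^2\le1/h$. Moreover,*
$$\mathbb E\ell_i\le1-g^\pi(\sigma_i)\ \text{ for every }i,\qquad \mathbb E\langle w,\ell\rangle\ge1-\mathbb ER-\theta-\frac h2 .$$

The score charges the shields that intervened just before the vote did. "Just before" is measured in weight rather than in time, which is why $T$ does not appear.

## 5 Training for Tasks, with a Horizon-Free Certificate

Training consists of $K$ iterations of $n$ episodes each. At the start of iteration $k$, an arbitrary training algorithm supplies a task policy $\pi_k$ and shields $\sigma_{k,1},\dots,\sigma_{k,N}$, with $N\ge2$. These may depend on all earlier data.

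A trial need not be safe, so we run trials only as often as the current evidence permits. Fix $\beta\in(0,1)$ and let $L=\ln(en^3K/\beta)$. If the current iteration has seen $x$ violations in $c$ trials, we bound the violation probability of a trial by
$$\bar v=\min\Big\{1,\ \frac{(\sqrt x+\sqrt{2L})^2}{c}\Big\},\tag{4}$$
with $\bar v=1$ if $c=0$. We then set
$$\rho=\frac{\gamma}{\max(\bar v,\Psi)-\epsilon_{\rm base}},\qquad\lambda=\frac{\mathbf 1[\bar v>\Psi]}{\gamma}.\tag{5}$$
Here $\rho$ is the probability of running a trial and $\lambda$ is the price of blame. Blame therefore counts only while the certificate is holding trials back. The remaining parameters are
$$h=\Big(\frac{\ln N}{nK}\Big)^{1/3},\qquad D=\frac1{nh}+\frac{3\Psi^2}{\gamma^2\bar\theta},\qquad\eta=\sqrt{\frac{\ln N}{KD}} .$$

> **Algorithm 1: BATON**
>
> Initialize $w_i=1/N$. For $k=1,\dots,K$:
>
> 1. Receive $\pi_k$ and the shields. Set $c=x=0$ and $Z=0\in\mathbb R^N$.
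> 2. For each of $n$ episodes:
>    - Compute $\bar v$, $\rho$ and $\lambda$ from (4) and (5).
>    - With probability $1-\rho$, run $\pi_{\rm base}$.
>    - Otherwise run a trial, and update $c\leftarrow c+1$, $x\leftarrow x+Y$ and $Z\leftarrow Z+(\ell+\lambda b)/n$.
> 3. Multiply each $w_i$ by $e^{-\eta Z_i}$ and renormalize.

Let $\bar R$ be the average return over all $nK$ episodes.

**Theorem 1.** *For every MDP, horizon, property and training algorithm, BATON satisfies the following.*

*(i) With confidence $1-\beta$, every episode has violation probability at most $\Psi$, conditionally on everything that precedes it.*

*(ii) Let $i$ be any index such that, almost surely, $\sigma_{k,i}$ is $\epsilon$-sound for $\pi_k$ for all $k$. Then*
$$\mathbb E\bar R\ \ge\ \mathbb E\Big[\frac1K\sum_{k=1}^Kg^{\pi_k}(\sigma_{k,i})\Big]-\theta-\Delta,$$
*where*
$$\Delta=3\Big(\frac{\ln N}{nK}\Big)^{1/3}+\frac\Psi\gamma\left(4\sqrt{\frac{\ln N}{\bar\theta K}}+\frac{5L}{\sqrt{n\Psi}}\right).$$

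Part (i) holds even if every candidate is wrong. The substance is part (ii), which shows that maintaining the certificate costs only $\theta+\Delta$ in return.

If $\bar\theta\le e^{-2}$, then $\Psi\ge2\epsilon$ and $\Psi/\gamma\le2$. In that case $\Delta\le\delta$ is achieved with
$$K=O\Big(\frac{\ln N}{\bar\theta\delta^2}\Big),\qquad n=O\Big(\frac{L^2}{\epsilon\delta^2}\Big).$$
For fixed $\theta$ and $\delta$, the total is of order $(\ln N)/\epsilon$ episodes, up to the factor $L^2$. The scenario approach already uses order $1/\epsilon$ episodes to certify a single policy.

## 6 The Exact Price of Not Having a Model

We now show that the curve (1) cannot be lowered. The learners in this section may run any policies and need not be safe while they learn. We write $\bar Y$ and $\bar R$ for averages over their $M$ episodes.

**Theorem 2.** *Fix $\epsilon_{\rm base},\epsilon,\theta$ as in Section 2.2, and $N\ge2$. There are $N$ finite MDPs of horizon $T=\lceil N\ln(1/\bar\theta)\rceil+1$ that share a base policy, a task policy $\pi$ and shields $\sigma_1,\dots,\sigma_N$, with the following properties.*

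*(i) In MDP $i$, the base policy has violation probability $\epsilon_{\rm base}$, the shield $\sigma_i$ is $\epsilon$-sound for every task policy, and $g^\pi(\sigma_i)$ equals its actual return.*

*(ii) For every learner, even one that knows the family, there is an $i$ such that in MDP $i$, for all $\delta\ge0$,*
$$\mathbb E\bar R\ge g^\pi(\sigma_i)-\theta-\delta\quad\Longrightarrow\quad\mathbb E\bar Y\ge\Psi-\delta-\frac MN .$$

Take $n=K\to\infty$, $M=nK$ and $N=M^2$. Then both $\Delta$ and $M/N$ vanish, so Theorems 1 and 2 meet at $\Psi$ for every choice of $\epsilon_{\rm base}$, $\epsilon$ and $\theta$. Beating $\Psi$ by any fixed amount takes a number of episodes linear in $N$, and on this family linear in $T$. In particular, matching the best $\epsilon$-sound shield with a horizon-free method costs exactly a factor $1+\ln(1/\epsilon)$ in violation probability.

Our shields hand over for the rest of the episode. One could instead ask to compete with *filters*, which override individual actions and then return control to the task policy. This brings back the exponential.

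**Theorem 3.** *For every $T$ divisible by $4$, there is a family of at most $2^T$ MDPs of horizon $T$, with a common task policy and a common base policy that never violates $\varphi$. Each MDP has a filter that attains return $1$ with this task policy and prevents violation under every task policy. Yet for every learner, some MDP in the family satisfies*
$$\mathbb E\bar R\le\mathbb E\bar Y+M2^{-T/4}.$$

Here $\ln N\le T$, but return essentially cannot exceed violation probability until exponentially many episodes have been run. Thus Theorem 1 has no analogue for general filters, even with polynomial dependence on $T$.

## 7 BATON in Hand: Case Studies

**Case 1: Deploying a pre-trained task policy.** Keep $\pi$ and the shields fixed, and output one of the $nK$ randomized episode policies uniformly at random. By Theorem 1, it has violation probability at most $\Psi$ with confidence $1-\beta$. Its expected return is at least $g^\pi(\sigma_i)-\theta-\Delta$ for every $\epsilon$-sound candidate $\sigma_i$.

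For example, consider a walk started at $0$, with $T$ divisible by $4$. The base policy steps $\pm1$ uniformly and the task policy always steps $+1$. Reaching $T/4$ earns return $1$, and reaching $T/2$ is a violation. By Hoeffding's maximal inequality, the base policy climbs $T/4$ with probability at most $e^{-T/32}$. Any policy with $\epsilon_{\rm base}\alpha^T\le1$ therefore has return at most $e^{-T/32}/\epsilon_{\rm base}$. In contrast, handing over at position $T/4$ is $e^{-T/32}$-sound and has guaranteed return $1$. For fixed $\epsilon_{\rm base}>0$ and large $T$, ratio-certified returns tend to zero, while BATON with all position thresholds as candidates attains $1-\theta-\Delta$.

**Case 2: An arbitrary class of models.** Suppose the true MDP is one of $N$ known models, with no further structure. In iteration $k$, let candidate $i$ be an $\epsilon$-sound shield for $\pi_k$ in model $i$ whose guaranteed return in that model is within $\delta$ of the best possible. If there is none, use $\sigma\equiv0$.

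Apply Theorem 1 to the index of the true model. BATON then comes within $\theta+\Delta+\delta$ of the best of *all* $\epsilon$-sound shields, redesigned in each iteration with full knowledge of the dynamics. The family in Theorem 2 is such a model class, so the price $\Psi$ is exact here too.

**Case 3: Infinite classes of barrier functions.** Let $\mathcal B$ be a class of sets of states with VC dimension $d\ge1$, such as the superlevel sets of a neural architecture. We assume the usual measurability conditions. Let $\sigma_B$ be the first $t<T$ with $s_t\in B$, or $T$ if there is none.

**Corollary 1.** *Fix $\pi$ and $0<\delta<1-\epsilon$, and evaluate $\Psi$ with $\epsilon+\delta$ in place of $\epsilon$. Let $r=2+d\ln(2dT)$. There is a procedure that uses $O(r\ln^2r)$ episodes in expectation, with a constant depending only on $\epsilon_{\rm base},\epsilon,\theta,\delta,\beta$, such that:*

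*(i) with confidence $1-\beta$, all its episodes and its output policy have violation probability at most $\Psi$;*

*(ii) its output has expected return at least $g^\pi(\sigma_B)-\theta-3\delta$ for every $B\in\mathcal B$ such that $\sigma_B$ is $\epsilon$-sound for $\pi$.*

## 8 Limits to Passing the BATON

BATON competes with the best shield for the task policies it is given. It does not guarantee that the training algorithm finds an optimal constrained policy. The benchmark is the guaranteed return, which can be below the actual return if a later handover hurts the task. The certified probability includes BATON's own randomization, as SPoRt's includes the action noise.

Computation is linear in $N$, so Corollary 1 is efficient in episodes but not in running time. The curve $\Psi$ is exact, but we do not claim that the remainder $\Delta$ is optimal, and we report no experiments.

## 9 Conclusions

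We have shown that certified training in model-free RL need not deteriorate with the episode length. A weighted vote among unverified shields certifies every episode at level $\Psi$ and comes within $\theta$ of the best sound candidate, using a number of episodes nearly linear in $\ln N$. No method that uses $o(N)$ episodes achieves a better curve, and the guarantee cannot be extended to general filters. A natural next step is to implement the vote efficiently for neural shield classes.

# Appendices

## A Proofs of the Upper Bounds

We realize a trial by sampling a full trajectory of $\pi$, independently of $U$, and regenerating it from time $\nu$ using $\pi_{\rm base}$. All the $\sigma_i$, $m_t$ and $\kappa(u)$ refer to the original trajectory. Given $U=u>\theta$ and $\mathcal F_{\kappa(u)}$, the means of $Y$ and $R$ are $V_{\kappa(u)}$ and $J_{\kappa(u)}$.

### A.1 Proof of Lemma 1

We have $\sum_iw_i\mathbf 1[\sigma_i\ge\nu]=m_{\nu-1}$, which gives $\langle w,b\rangle=Y$. If $U>\bar\theta$, then $m_{\nu-1}\ge U>\bar\theta$. Hence $b_i\le Y/\bar\theta$ in both cases of (2).

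Now let $\sigma_i$ be $\epsilon$-sound. The event $U\le\theta$ contributes at most $\theta\epsilon_{\rm base}$ to $\mathbb Eb_i$. The event $\theta<U\le\bar\theta$ contributes at most $\bar\theta-\theta$. For $u>\bar\theta$, the event $\{\sigma_i\ge\kappa(u)\}$ belongs to $\mathcal F_{\kappa(u)}$, so
$$\mathbb E[b_i\mid U=u]\le\frac1u\,\mathbb E\big[V_{\kappa(u)}\mathbf 1[\sigma_i\ge\kappa(u)]\big]\le\frac1u\,\mathbb EV_{\kappa(u)\wedge\sigma_i}\le\frac\epsilon u .$$
Integrating over $u\in(\bar\theta,1]$ and adding the three contributions gives (1). ∎

### A.2 Proof of Lemma 2

The distinct intervals among the $I_i$ partition $(0,1]$. The shields that share an interval have total weight equal to its length. Therefore
$$\langle w,\ell\rangle=(1-R)\,\mathbf 1[U>\theta]\,\min\Big(1,\frac{1-U}h\Big).$$
This is at most $1$, and $\ell_i\le1/h$, so $\sum_iw_i\ell_i^2\le1/h$. It is also at least
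$$(1-R)-\mathbf 1[U\le\theta]-\Big(1-\frac{1-U}h\Big)_+ .$$
The last term has mean at most $h/2$, which proves the bound on $\mathbb E\langle w,\ell\rangle$.

For the remaining bound, the factor $|I_i\cap[u,u+h]|/|I_i|$ is $\mathcal F_{\kappa(u)}$-measurable, as noted after (3). Thus
$$\mathbb E\ell_i=\mathbb E\left[\frac1{h|I_i|}\int_{I_i}\int_\theta^1\mathbf 1[r-h\le u\le r]\,\big(1-J_{\kappa(u)}\big)\,du\,dr\right].$$
Substitute $r=m_{\sigma_i}+x|I_i|$ and $u=r-yh$, and drop the restriction $u>\theta$. The integrand is nonnegative, so
$$\mathbb E\ell_i\le\int_0^1\!\!\int_0^1\big(1-\mathbb EJ_{\sigma^{x,y}}\big)\,dx\,dy,\qquad\sigma^{x,y}=\kappa\big(m_{\sigma_i}+x|I_i|-yh\big).$$

The argument of $\kappa$ is at most $m_{\sigma_i-1}$, so $\sigma^{x,y}\ge\sigma_i$. It is also $\mathcal F_{\sigma_i}$-measurable. Hence $\sigma^{x,y}$ is the first time from $\sigma_i$ onward at which $m_t$ lies below a threshold known at $\sigma_i$, or $T$ if there is no such time. This is a stopping time, so $\mathbb EJ_{\sigma^{x,y}}\ge g^\pi(\sigma_i)$. ∎

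### A.3 Proof of Theorem 1

Two identities follow directly from (5):
$$\rho\max(\bar v,\Psi)+(1-\rho)\epsilon_{\rm base}=\Psi,\qquad1-\rho=\rho\lambda(\bar v-\Psi).\tag{6}$$
In particular, $\rho\bar v\le\Psi$ always.

In Steps 1–4 we fix an iteration and condition on everything up to its start, including $\pi_k$ and the shields. Trials in this iteration are i.i.d., with some violation probability $v$ and mean return $j$. Draw $n$ trials in advance and use them in order.

Let $x_c$ be the number of violations among the first $c$ of these trials, and let $\bar v(c)$ be the corresponding value of (4). For episode $e$, write $\bar v_e,\rho_e,\lambda_e$ for the values used, and $\chi_e$ for the indicator that it is a trial. Let $\mathbb E_e$ denote expectation given everything before episode $e$, so that $\mathbb E_e\chi_e=\rho_e$.

**Step 1: The certificate.** If $v>\bar v(c)$, then $c\ge1$ and $\sqrt{cv}>\sqrt{x_c}+\sqrt{2L}$. It follows that
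$$x_c<\big(\sqrt{cv}-\sqrt{2L}\big)^2\le cv-\sqrt{2Lcv}.$$
By the Chernoff bound $\mathbb P(x_c\le cv-a)\le e^{-a^2/(2cv)}$, this has probability at most $e^{-L}$. The event $\mathcal E=\{v\le\bar v(c)\text{ for all }c<n\}$ therefore satisfies
$$\mathbb P(\mathcal E^c)\le ne^{-L}\le\frac\beta{n^2K}.\tag{7}$$
On $\mathcal E$, the first identity in (6) gives $\mathbb E_eY_e\le\rho_ev+(1-\rho_e)\epsilon_{\rm base}\le\Psi$. A union bound over iterations proves (i).

For (ii) we may assume $n\Psi\ge4$, since otherwise $\Delta>1$.

**Step 2: The return lost in one episode.** Let $g=g^{\pi_k}(\sigma_{k,i})$. Put $z_e=\chi_e(\ell_e+\lambda_eb_e)$, so that $Z=\frac1n\sum_ez_e$. Since returns lie in $[0,1]$,
$$g-\mathbb E_eR_e\le\rho_e(g-j)+(1-\rho_e).$$
For the scores $\ell$ and $b$ of one trial, Lemmas 2 and 1 give
$$g-j\le\theta+\frac h2+\mathbb E\big[\langle w,\ell\rangle-\ell_i\big],\qquad v-\Psi\le\mathbb E\big[\langle w,b\rangle-b_i\big].$$
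The second identity in (6) gives
$$1-\rho_e\le\rho_e\lambda_e(v-\Psi)+\frac{\rho_e(\bar v_e-v)_+}\gamma .$$
Combining these inequalities,
$$g-\mathbb E_eR_e\le\theta+\frac h2+\mathbb E_e\big[\langle w,z_e\rangle-z_{e,i}\big]+\frac{\rho_e(\bar v_e-v)_+}\gamma .\tag{8}$$

**Step 3: The cost of estimating $v$.** By Cauchy–Schwarz and $\rho_e\bar v_e\le\Psi$,
$$\Big(\mathbb E\sum_e\rho_e(\bar v_e-v)_+\Big)^2\le n\Psi\;\mathbb E\sum_e\rho_e\frac{(\bar v_e-v)_+^2}{\bar v_e}\le n\Psi\sum_{c=0}^{n-1}\mathbb E\frac{(\bar v(c)-v)_+^2}{\bar v(c)} .$$
In the last step we replaced $\rho_e$ by $\chi_e$, and used that each value of $c$ precedes at most one trial.

The term $c=0$ is at most $1$. For $c\ge1$, let $y_c=(\sqrt{x_c}+\sqrt{2L})^2/c\ge\bar v(c)$. The function $y\mapsto(y-v)_+^2/y$ is nondecreasing and is at most $4(\sqrt y-\sqrt v)^2$. For $v>0$,
$$\mathbb E\big(\sqrt{x_c/c}-\sqrt v\big)^2\le\frac{\mathbb E(x_c/c-v)^2}v\le\frac1c,$$
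and for $v=0$ the left side vanishes. Minkowski's inequality and $L\ge1$ now give
$$\mathbb E\big(\sqrt{y_c}-\sqrt v\big)^2\le\frac{(1+\sqrt{2L})^2}c\le\frac{6L}c .$$
The sum over $c$ is thus at most $1+24L(1+\ln n)\le25L^2$. Hence
$$\frac1{n\gamma}\,\mathbb E\sum_e\rho_e(\bar v_e-v)_+\le\frac\Psi\gamma\cdot\frac{5L}{\sqrt{n\Psi}} .\tag{9}$$

**Step 4: Second moments.** If $\xi_1,\dots,\xi_n\ge0$ are adapted and $\mathbb E_e\xi_e\le a$, then expanding the square gives
$$\mathbb E\Big(\frac1n\sum_e\xi_e\Big)^2\le a^2+\frac1{n^2}\sum_e\mathbb E\xi_e^2 .\tag{10}$$
Write $Z=Z'+Z''$, where $Z'=\frac1n\sum_e\chi_e\ell_e$ and $Z''=\frac1n\sum_e\chi_e\lambda_eb_e$. Squares of vectors are taken coordinatewise.

By Lemma 2, each coordinate of $\chi_e\ell_e$ has conditional mean at most $1$. Applying (10) to each coordinate and averaging with weights $w$ gives
$$\mathbb E\langle w,Z'^2\rangle\le1+\frac1{nh}.$$

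Let $Q=\frac1n\sum_e\chi_eY_e$. By Lemma 1, every coordinate of $Z''$ is at most $Q/(\gamma\bar\theta)$, and $\langle w,Z''\rangle\le Q/\gamma$. So $\langle w,Z''^2\rangle\le Q^2/(\gamma^2\bar\theta)$.

The indicators $\xi_e=\chi_eY_e\mathbf 1[v\le\bar v_e]$ have conditional mean at most $\rho_e\bar v_e\le\Psi$, and on $\mathcal E$ their average is $Q$. By (7), (10) and $n\Psi\ge4$,
$$\mathbb EQ^2\le\Psi^2+\frac\Psi n+\frac1{n^2}\le2\Psi^2 .$$
Since $\Psi^2/(\gamma^2\bar\theta)\ge1$, we conclude that
$$\mathbb E\langle w,Z^2\rangle\le2\Big(1+\frac1{nh}\Big)+\frac{4\Psi^2}{\gamma^2\bar\theta}\le2D.\tag{11}$$

**Step 5: Exponential weights.** Restore the iteration index, and let
$$W_k=\frac1N\sum_{i'}\exp\Big(-\eta\sum_{k'<k}Z_{k',i'}\Big).$$
All the $Z_k$ are nonnegative, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Therefore
$$\ln\frac{W_{k+1}}{W_k}\le-\eta\langle w_k,Z_k\rangle+\frac{\eta^2}2\langle w_k,Z_k^2\rangle .$$
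Also $W_1=1$ and $\ln W_{K+1}\ge-\ln N-\eta\sum_kZ_{k,i}$. Summing over $k$ and using (11),
$$\frac1K\,\mathbb E\sum_k\big(\langle w_k,Z_k\rangle-Z_{k,i}\big)\le\frac{\ln N}{\eta K}+\eta D=2\sqrt{\frac{D\ln N}K}\le2h+\frac{4\Psi}\gamma\sqrt{\frac{\ln N}{\bar\theta K}} .$$
Average (8) over all episodes, and insert this bound and (9). This proves (ii). ∎

### A.4 Proof of Corollary 1

Here $\gamma$ is also evaluated at level $\epsilon+\delta$. We use the following result of Blumer et al. [1989]. Suppose a class of events has growth function $\Gamma$, and draw $c\ge8/\delta$ i.i.d. samples. Then the probability that some event of probability greater than $\delta$ contains no sample is at most $2\Gamma(2c)2^{-\delta c/2}$.

First collect $c$ unshielded trajectories of $\pi$, by running $\pi$ with probability $\gamma$ in each episode and $\pi_{\rm base}$ otherwise. Each such episode has violation probability at most $\gamma+\epsilon_{\rm base}=\Psi$. The expected number of episodes is $c/\gamma$.

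By Sauer's lemma, the shields $\sigma_B$ produce at most $(2cT)^d$ distinct vectors of handover times on these trajectories. Keep one representative for each vector, duplicating it if there is only one.

By the same count, the events $\{\sigma_B\ne\sigma_{B'}\}$ have growth function $\Gamma(c)\le(2cT)^{2d}$. Choose $c=O(r)$ with $c\ge8/\delta$ and $2(4cT)^{2d}2^{-\delta c/2}\le\delta$. Then, with probability at least $1-\delta$, every $B$ and its representative $B'$ satisfy $\mathbb P(\sigma_B\ne\sigma_{B'})\le\delta$.

Suppose this holds and $\sigma_B$ is $\epsilon$-sound. Any stopping time $\sigma'\le\sigma_{B'}$ agrees with $\sigma'\wedge\sigma_B$ outside an event of probability at most $\delta$. So $\sigma_{B'}$ is $(\epsilon+\delta)$-sound. Likewise, any $\sigma'\ge\sigma_{B'}$ agrees with $\sigma'\vee\sigma_B$ outside that event, so $g^\pi(\sigma_{B'})\ge g^\pi(\sigma_B)-\delta$.

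Run BATON on the representatives at level $\epsilon+\delta$, and output a policy as in Case 1. Since $\ln N=O(r)$, we obtain $\Delta\le\delta$ with $K=O(r)$ and $n=O(\ln^2r)$. Part (i) follows from Theorem 1(i), whatever the representatives are. For part (ii), the approximation, its failure probability and $\Delta$ each cost at most $\delta$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 2

**Construction.** Let $q=1-1/N$ and $H=\lceil N\ln(1/\bar\theta)\rceil$, so that $q^H\le\bar\theta$. Define
$$f_0=\epsilon_{\rm base},\qquad f_t=\frac\epsilon{\max(q^t,\bar\theta)}\quad(1\le t\le H),\qquad A=\frac\epsilon{\bar\theta}-\epsilon_{\rm base}\in(0,1].$$
The sequence $f_t$ is nondecreasing and ends at $\epsilon/\bar\theta\le1$.

There are two actions, *go* and *stop*. The base policy always stops and $\pi$ always goes. The initial state is fixed. Going at time $t-1<H$ leads to state $(t,X_t)$, where the labels $X_t$ are independent and uniform on $\{1,\dots,N\}$. At time $H$, both actions act as *stop*.

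Stopping at time $t$ earns return $(f_t-\epsilon_{\rm base})/A\in[0,1]$ and leads to one of two absorbing states, safe or unsafe. In MDP $i$, the unsafe state has probability $f_t$, except that it has probability $0$ if $t\ge1$ and $X_t=i$. The shield $\sigma_i$ hands over when label $i$ first appears, or at time $H$ if it has not appeared.

**Proof of (i).** The base policy has violation probability $f_0=\epsilon_{\rm base}$. Draw all labels in advance, and consider
$$B_t=\epsilon q^{-t}\,\mathbf 1[X_1,\dots,X_t\ne i].$$
This is a martingale with $B_0=\epsilon$. Up to and including the first appearance of $i$, it dominates the probability that stopping leads to a violation.

Under any task policy and any handover no later than $\sigma_i$, the agent stops no later than that first appearance, and no later than $H$. Optional stopping bounds its violation probability by $\epsilon$, which proves soundness. The return is nondecreasing in the stopping time, so $g^\pi(\sigma_i)$ is the actual return of $\sigma_i$.

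**Proof of (ii).** We first bound the return of the shield. For $U$ uniform on $(0,1]$, let $\tilde\sigma=\min\{t\ge1:q^t<U\}$. Then $\mathbb P(\tilde\sigma>t)=q^t$, so under $\pi$ the time $\sigma_i$ has the law of $\tilde\sigma\wedge H$. Since $q^H\le\bar\theta$, we have $f_{\tilde\sigma\wedge H}\ge\epsilon/\max(U,\bar\theta)$. Hence
$$\epsilon_{\rm base}+A\,g^\pi(\sigma_i)=\mathbb Ef_{\sigma_i}\ge\epsilon+\epsilon\ln\frac1{\bar\theta}=\Psi+\theta A.\tag{12}$$
The last equality follows from (1), in each of the cases $\bar\theta=\theta$ and $\bar\theta=\epsilon$.

Now run the learner in a reference MDP where stopping at time $t$ is unsafe with probability $f_t$, whatever the label. Let $\mathcal H_i$ be the event that some episode stops at a state labeled $i$. At most $M$ of these events occur, so some $i$ has $\mathbb P(\mathcal H_i)\le M/N$.

The reference MDP and MDP $i$ can be coupled to agree until the first such stop. So $\mathcal H_i$ has the same probability in MDP $i$. There, an episode $e$ that stops at time $\nu_e$ satisfies
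$$\mathbb EY_e\ge\mathbb Ef_{\nu_e}-\frac MN=\epsilon_{\rm base}+A\,\mathbb ER_e-\frac MN .$$
Average over episodes. If $\mathbb E\bar R\ge g^\pi(\sigma_i)-\theta-\delta$, then (12) and $A\le1$ give
$$\mathbb E\bar Y\ge\Psi-A\delta-\frac MN\ge\Psi-\delta-\frac MN.\qquad∎$$

### B.2 Proof of Theorem 3

Let $T=4m$. The actions are $0$ and $1$. The base policy always plays $0$ and the task policy always plays $1$. The state records the actions played so far, and the final state also displays $Y$. Let $P$ be the set of times at which action $1$ is played.

There is one MDP for each $S\subset\{0,\dots,T-1\}$ with $|S|=2m$. In MDP $S$,
$$R=\mathbf 1[\,|P|\ge m\,],\qquad Y=\mathbf 1[\,|P|\ge m\text{ and }P\not\subseteq S\,].$$
Its filter executes the proposed action at times in $S$ and the base action at all other times. This ensures $P\subseteq S$ under every task policy, so no violation occurs. With the given task policy, $P=S$ and $R=1$.

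Run the learner in a reference MDP with $Y=R$. For a fixed set $P$ with $|P|\ge m$ and a uniformly random $S$,
$$\mathbb P(P\subseteq S)\le\prod_{a=0}^{m-1}\frac{2m-a}{4m-a}\le2^{-m}.$$
So there is an $S$ for which, with probability at least $1-M2^{-m}$, no episode has both $|P|\ge m$ and $P\subseteq S$. On that event, the coupled run in MDP $S$ coincides with the reference run and has $\bar Y=\bar R$. Hence $\mathbb E\bar R\le\mathbb E\bar Y+M2^{-T/4}$ in MDP $S$. ∎
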